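# Newfluence Fails for SLOPE: A Lower Bound and an Exact Limit Law in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Newfluence estimates the effect of deleting a training point with one Newton step. For smooth separable regularizers, its error in high dimensions is of order $1/n$ up to logarithms, while the influence itself is of order $n^{-1/2}$. The same step is now known to give accurate cross-validation for every strongly convex regularizer, which suggests that Newfluence should be equally general.

We show that it is not. For ridge plus SLOPE, with the usual Benjamini–Hochberg or OSCAR weights, the error of Newfluence is $o_P(n^{-1/2})$ only if the true influence is itself $o_P(n^{-1/2})$. This holds for a class of losses that includes linear and logistic regression.

We also solve one family of examples exactly. There the ratio of Newfluence to the true influence has a Cauchy limit, and the limiting Kendall correlation can be any number in $(0,1)$, at every aspect ratio. Cross-validation stays consistent throughout. Replacing the exact Hessian by that of a suitable ridge problem makes the influence estimate consistent too.

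## 1 Introduction

### 1.1 Background and literature review

Data attribution asks how a prediction would change if a training point were absent. Let $\hat\beta\in\mathbb R^p$ be fitted to $n$ observations, let $\hat\beta_{/i}$ be fitted without observation $i$, and let $\ell_0$ be the loss at an independent test point. The true influence is
$$\mathcal I^{\rm True}_i=\ell_0(\hat\beta_{/i})-\ell_0(\hat\beta).$$
The influence function $\mathcal I^{\rm IF}_i$ of Koh and Liang (2017) approximates it without refitting. Zou et al. (2025) showed that this approximation is biased when $n/p\to\gamma\in(0,\infty)$. Their alternative, Newfluence, replaces $\hat\beta_{/i}$ by a Newton step from $\hat\beta$. For Gaussian features and smooth, separable, strongly convex regularizers, they bound its error by $n^{-1}$ and the influence by $n^{-1/2}$, up to logarithms. They describe the correction as model-agnostic and point to non-smooth problems as a next target.

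Other work supports this outlook. Rubinstein and Hopkins (2025a,b) and Cui (2026) analyze smooth problems further. For non-smooth problems, the Newton step is taken inside the active subspace of $\hat\beta$, as in approximate leave-one-out cross-validation, or ALO (Wang et al., 2018; Rahnama Rad and Maleki, 2020). The strongest guarantees we know of are the following two.

- Lin et al. (2026) treat non-smooth penalties that separate over blocks of bounded size. Refitting on the active set recovers $\hat\beta_{/i}$ with mean squared Euclidean error $O(n^{-1/2}\log^{3/2}n)$.
- Bellec (2026) treats *every* finite strongly convex penalty, for losses with bounded Lipschitz derivative. The Newton step recovers the held-out prediction $x_i^\top\hat\beta_{/i}$ with mean squared error $O(1/n)$.

The first result needs block separability, and the second controls only the direction $x_i$. This leaves two questions.

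$\mathcal Q_1$: Is Newfluence, like ALO, consistent for every strongly convex regularizer?

$\mathcal Q_2$: If not, how much of the true ranking of the training points can it lose?

The answer to $\mathcal Q_1$ is negative for two standard penalties, SLOPE (Bogdan et al., 2015) and OSCAR (Bondell and Reich, 2008). The answer to $\mathcal Q_2$ is that almost all of the ranking can be lost.

The reason is a mismatch of scales. Neighbouring sorted coefficients are about $1/p$ apart, but deleting one observation moves each coefficient by about $p^{-1/2}$. A coefficient therefore passes about $\sqrt p$ others. These crossings add up to a curvature of order one, which the Hessian at $\hat\beta$ does not see.

It is known that SLOPE behaves like a separable penalty up to Euclidean error $o(\sqrt p)$ (Hu and Lu, 2019; Bu et al., 2021; Celentano, 2021), and this motivates our solvable example. Influences, however, require accuracy $o(1)$. Two of our tools are borrowed. One is a Kac–Rice computation, of the kind used for empirical risks by Maillard et al. (2020) and Asgari et al. (2025); the same Jacobian determinant appears in Bellec (2025). The other is concentration of matrix statistics at speed $n^2$ (Guionnet and Zeitouni, 2000).

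### 1.2 Notations

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\Phi$ for the standard normal distribution function. The matrix $X$ has rows $x_1,\dots,x_n$. The subscript $/i$ means that observation $i$ is omitted. For vectors, $o_P$ and $O_P$ refer to the Euclidean norm. All limits are taken with $n/p\to\gamma\in(0,\infty)$ and $i$ fixed. Random quantities converge in probability unless stated otherwise. The constants $c,C>0$ do not depend on $n$.

## 2 Theoretical results

### 2.1 Newfluence for SLOPE

Fix $\lambda>0$ and weights $0<w_1<\dots<w_p$. Put $\ell_j(\beta)=\ell(y_j,x_j^\top\beta)$, and let $\hat\beta$ minimize
$$L_n(\beta)=\sum_{j=1}^n\ell_j(\beta)+\frac\lambda2\|\beta\|^2+J(\beta),\qquad J(\beta)=\sum_{k=1}^pw_k|\beta|_{(k)},$$
where $|\beta|_{(1)}\le\dots\le|\beta|_{(p)}$. Let $\dot\ell_j$ and $\ddot\ell_j$ be the derivatives of $\ell(y_j,\cdot)$ at $x_j^\top\hat\beta$.

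The *pattern subspace* $\mathcal U(\beta)$ is spanned by the vectors $(\operatorname{sgn}(\beta_k)\mathbf 1\{|\beta_k|=t\})_{k\le p}$, for $t>0$. Let the columns of $U$ be an orthonormal basis of $\mathcal U(\hat\beta)$, and define
$$G=\sum_{j=1}^n\ddot\ell_jx_jx_j^\top+\lambda I,\qquad A=U(U^\top GU)^{-1}U^\top,\qquad H_{ii}=\ddot\ell_i\,x_i^\top Ax_i .$$
The true displacement and the Newton step are
$$\Delta_i=\hat\beta_{/i}-\hat\beta,\qquad N_i=\frac{\dot\ell_i\,Ax_i}{1-H_{ii}},$$
and the two approximations are
$$\mathcal I_i^{\rm New}=\ell_0(\hat\beta+N_i)-\ell_0(\hat\beta),\qquad \mathcal I_i^{\rm IF}=\dot\ell_0\dot\ell_i\,x_0^\top Ax_i.\tag{1}$$
This is the step behind the ALO formula for SLOPE in Wang et al. (2018, Section 8.8). We recall its derivation in Appendix A.

### 2.2 Our main theoretical contributions

**Assumption A1.** The loss is nonnegative, $0\le\partial_u^2\ell(y,u)\le C$, $|\partial_u^3\ell(y,u)|\le C$, and $\mathbb E\,\ell(y_1,0)\le C$.

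**Assumption A2.** For a constant $\kappa>0$, we have $w_{k+1}-w_k\ge\kappa/p$ for all $k$.

**Assumption B1.** The pairs $(y_j,x_j)$, $0\le j\le n$, are i.i.d., with $x_j\sim\mathcal N(0,\Sigma)$ and $cI/p\preceq\Sigma\preceq CI/p$.

Assumption A1 covers the squared and logistic losses. Assumption A2 covers the OSCAR weights $w_k=w_1+\kappa(k-1)/p$, and fixed multiples of the Benjamini–Hochberg weights at any fixed level.

**Theorem 2.1 (lower bound).** Under A1, A2 and B1:

1. For every $\delta>0$ there is $c>0$ such that, for all $t\in(0,1]$,
$$\limsup_{n\to\infty}\ \mathbb P\big(\|\Delta_i\|\ge t,\ \|N_i-\Delta_i\|\le ct^{10}\big)\le\delta .$$
2. If $\mathcal I_i^{\rm New}-\mathcal I_i^{\rm True}=o_P(n^{-1/2})$, then $\mathcal I_i^{\rm True}=o_P(n^{-1/2})$.

Our second result computes the error exactly in the following model.

**Assumption B2.** The loss is $\frac12(y-u)^2$, and $y_j=x_j^\top\beta^*+\sigma e_j$ for $0\le j\le n$. Here $x_j\sim\mathcal N(0,I/n)$, $e_j\sim\mathcal N(0,1)$ and $\beta^*\sim\mathcal N(0,\omega^2I)$ are independent, with $\sigma>0$ and $\omega\ge0$ fixed.

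We use Gaussian quantiles as weights, and index their scale by a parameter $\mu>0$. Put $\Lambda=\lambda+\mu$, let $a\in(0,1)$ solve $\gamma(1-a)(a+\Lambda)=a$, and set
$$\chi=\frac1a-1,\qquad \chi_2=\frac{\chi}{a^2+\Lambda},\qquad v_0=\sigma^2+\chi_2(\Lambda^2\omega^2+a^2\sigma^2),\qquad \nu^2=a^2(\omega^2+v_0),$$
$$\theta=\frac{a+\lambda}{a+\lambda+\mu},\qquad \rho=\sqrt{\frac{a^2+\lambda}{a^2+\lambda+\mu}} .$$
The weights are
$$w_k=(1-\theta)q_k,\qquad q_k=\nu\,\Phi^{-1}\Big(\frac12+\frac{k}{2p+2}\Big).\tag{2}$$
This is a fixed multiple of the Benjamini–Hochberg sequence at level $p/(p+1)$.

**Theorem 2.2 (exact law).** Under B2 with the weights (2), both $\sqrt n\,|\mathcal I_i^{\rm True}|$ and its reciprocal are $O_P(1)$. Moreover:

1. With $\mathcal C$ a standard Cauchy variable,
$$\frac{\mathcal I_i^{\rm New}}{\mathcal I_i^{\rm True}}\ \xrightarrow{\ d\ }\ 1+\sqrt{\frac{\mu}{a^2+\lambda}}\;\mathcal C .$$
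In particular, Newfluence has the wrong sign with limiting probability $\arccos(\rho)/\pi$.
2. Kendall's $\tau$ between $(\mathcal I^{\rm New}_j)_{j\le n}$ and $(\mathcal I^{\rm True}_j)_{j\le n}$ converges to $\frac2\pi\arcsin\rho$. The same holds for $\mathcal I^{\rm IF}$.
3. $\operatorname{dist}\big(\hat\beta_{/i},\mathcal U(\hat\beta)\big)^2/\|\Delta_i\|^2\to1-\theta$.
4. The held-out prediction is consistent: $x_i^\top(N_i-\Delta_i)\to0$. Also $H_{ii}\to1-a$.
5. Define $\tilde{\mathcal I}_i$ like $\mathcal I_i^{\rm New}$, but with $A$ replaced by $(G+\hat\mu I)^{-1}$ in both $N_i$ and $H_{ii}$, where $\hat\mu=\|w\|/\|\hat\beta\|$. Then $\tilde{\mathcal I}_i/\mathcal I_i^{\rm True}\to1$.

The proofs are in Appendices B and C.

**Remark 2.3.** By Theorem 2.1, Newfluence beats the rate $n^{-1/2}$ only when the constant estimate $0$ does too. The failure can be detected without refitting: by the triangle inequality, Part 1 also holds with $\|N_i\|\ge2t$ in place of $\|\Delta_i\|\ge t$.

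**Remark 2.4.** For any fixed $\gamma,\lambda,\sigma,\omega$, the correlation $\rho$ takes every value in $(0,1)$ as $\mu$ varies. As $\mu\to\infty$, the limiting $\tau$ tends to $0$ and the probability of a wrong sign tends to $1/2$. The loss here is quadratic, so Newfluence would be exact without $J$.

**Remark 2.5.** Part 3 of Theorem 2.2 is a lower bound for every method whose output stays in the pattern subspace. This includes any rescaling of the step, and an exact refit on that subspace, which is the analogue of the estimator of Lin et al. (2026). Since $\theta\to0$ as $\mu\to\infty$, the best such method can be almost as far from $\hat\beta_{/i}$ as $\hat\beta$ is.

## 3 Numerical Illustration

Zou et al. simulate logistic ridge regression with $n/p=0.5$, at two values of ${\rm df}/p$, where ${\rm df}=\sum_jH_{jj}$. They find $\tau\ge0.99$ for Newfluence at both values, and $\tau=1.00$ even for the classical influence function at the smaller one.

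In our example ${\rm df}/p\to\gamma(1-a)$. The table evaluates the limits of Theorem 2.2 at the same two values, with $\gamma=0.5$ and $\lambda=0.01$. The entries come from the formulas, not from a simulation.

| ${\rm df}/p$ | $\mu$ | $\tau$ (Newfluence or IF) | Wrong sign | $\tau$ ($\tilde{\mathcal I}$) |
|---|---|---|---|---|
| 0.344 | 0.585 | 0.26 | 37% | 1 |
| 0.023 | 40.5 | 0.10 | 45% | 1 |

For SLOPE, a small value of ${\rm df}/p$ gives no protection.

## 4 Concluding Remarks

The consistency of Newfluence cannot be extended to all strongly convex regularizers, at any rate. The Newton step can be accurate at the deleted point and nearly uninformative at a new one, so good cross-validation performance does not validate an attribution method.

There is no conflict with the theorem of Zou et al., because SLOPE is neither smooth nor separable. The lower bound allows general losses, covariances and signals. The exact law and the correction $\tilde{\mathcal I}$ are proved only for model B2 with the weights (2).

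## References

- Asgari, K., Montanari, A., and Saeed, B. (2025). Local minima of the empirical risk in high dimension: general theorems and convex examples. arXiv preprint.
- Bellec, P. C. (2025, 2026). Simultaneous analysis of approximate leave-one-out cross-validation and mean-field inference, I and II. arXiv:2501.02624, arXiv:2611.21877.
- Bogdan, M., van den Berg, E., Sabatti, C., Su, W., and Candès, E. (2015). SLOPE: adaptive variable selection via convex optimization. *Ann. Appl. Stat.*
- Bondell, H. and Reich, B. (2008). Simultaneous regression shrinkage, variable selection, and supervised clustering of predictors with OSCAR. *Biometrics.*
- Bu, Z., Klusowski, J., Rush, C., and Su, W. (2021). Algorithmic analysis and statistical estimation of SLOPE via approximate message passing. *IEEE Trans. Inf. Theory.*
- Celentano, M. (2021). Approximate separability of symmetrically penalized least squares in high dimensions. *Inf. Inference.*
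- Cui, H. (2026). Influence diagnostics in high-dimensional M-estimation: precise asymptotics. arXiv:2607.09250.
- Guionnet, A. and Zeitouni, O. (2000). Concentration of the spectral measure for large matrices. *Electron. Commun. Probab.*
- Hu, H. and Lu, Y. M. (2019). SLOPE for sparse linear regression: asymptotics and optimal regularization. arXiv:1903.11582.
- Koh, P. W. and Liang, P. (2017). Understanding black-box predictions via influence functions. *ICML.*
- Lin, H., Liu, S., Maleki, A., Mirrokni, V., Shang, C., Woodruff, D. P., Yang, H., and Zhang, W. (2026). On the accuracy of approximate leave-one-out with blockwise nonsmooth regularization in high-dimensions. arXiv:2610.27502.
- Maillard, A., Ben Arous, G., and Biroli, G. (2020). Landscape complexity for the empirical risk of generalized linear models. *MSML.*
- Rahnama Rad, K. and Maleki, A. (2020). A scalable estimate of the out-of-sample prediction error via approximate leave-one-out cross-validation. *JRSS B.*
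- Rubinstein, I. and Hopkins, S. B. (2025a). Rescaled influence functions: accurate data attribution in high dimension. arXiv:2506.06656.
- Rubinstein, I. and Hopkins, S. B. (2025b). On the accuracy of Newton step and influence function data attributions. arXiv:2512.12572.
- Schneider, U. and Tardivel, P. (2020). The geometry of uniqueness, sparsity and clustering in penalized estimation. arXiv:2004.09106.
- Wang, S., Zhou, W., Maleki, A., Lu, H., and Mirrokni, V. (2018). Approximate leave-one-out for high-dimensional non-differentiable learning problems. arXiv:1810.02716.
- Zou, H., Auddy, A., Kwon, Y., Rahnama Rad, K., and Maleki, A. (2025). Newfluence: boosting model interpretability and understanding in high dimensions. arXiv:2507.11895.

## A Derivation of Newfluence for SLOPE

We use three standard facts; see Bogdan et al. (2015) and Schneider and Tardivel (2020).

**(F1)** $J(\beta)$ is the maximum of $\langle s,\beta\rangle$ over the signed permutations $s$ of $w$, and $\partial J(\beta)$ is the convex hull of the maximizers. Suppose $\beta$ is nonnegative and nondecreasing, and $[k,l]$ is a maximal run of equal positive entries. Then every subgradient has its entries $k,\dots,l$ in $[w_k,w_l]$.

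**(F2)** The proximal map $\eta$ of $J$ is defined by $z-\eta(z)\in\partial J(\eta(z))$. It is 1-Lipschitz and commutes with signed permutations. If $z$ is nonnegative and nondecreasing, so are $\eta(z)$ and $z-\eta(z)$.

**(F3)** The map $\eta$ is piecewise affine. For almost every $z$, its Jacobian is the orthogonal projection onto $\mathcal U(\eta(z))$.

Near $\hat\beta$, the restriction of $J$ to $\mathcal U(\hat\beta)$ is linear. At $\hat\beta$, the restriction of $L_{n,/i}$ therefore has gradient $-\dot\ell_iU^\top x_i$ and Hessian $U^\top G_{/i}U$, where $G_{/i}=G-\ddot\ell_ix_ix_i^\top$. The Newton step is $\dot\ell_iA_{/i}x_i$, with $A_{/i}=U(U^\top G_{/i}U)^{-1}U^\top$. The Sherman–Morrison formula gives
$$Ax_i=\frac{A_{/i}x_i}{1+\ddot\ell_i\,x_i^\top A_{/i}x_i}=(1-H_{ii})A_{/i}x_i,\tag{3}$$
so the step equals $N_i$. Since $A_{/i}G_{/i}A_{/i}=A_{/i}$, we also have
$$\dot\ell_i\,x_i^\top N_i=N_i^\top G_{/i}N_i.\tag{4}$$

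## B Proof of Theorem 2.1

Write $\Delta=\Delta_i$, $N=N_i$ and $\beta'=\hat\beta_{/i}$. Let $s\in\partial J(\hat\beta)$ and $s'\in\partial J(\beta')$ be the subgradients in the two optimality conditions. We bound
$$B=\langle s'-s,\Delta\rangle=[J(\hat\beta)-\langle s',\hat\beta\rangle]+[J(\beta')-\langle s,\beta'\rangle]$$
from above and from below. Both brackets are nonnegative by (F1).

### B.1 Proof of Part 1

**Step 0: a priori bounds.** Comparing the objectives with their values at $0$ gives $\|\hat\beta\|,\|\beta'\|=O_P(\sqrt p)$. By exchangeability it also gives $\mathbb E\,\ell_i(\hat\beta)\le C$. A nonnegative function with bounded second derivative satisfies $\dot\ell^2\le C\ell$, so $\dot\ell_i=O_P(1)$.

Subtracting the optimality conditions gives $\bar G\Delta+s'-s=\dot\ell_ix_i$. Here $\bar G\succeq\lambda I$ is the Hessian of the smooth part of $L_{n,/i}$, averaged over the segment from $\hat\beta$ to $\beta'$. Hence
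$$B=\dot\ell_i\,x_i^\top\Delta-\Delta^\top\bar G\Delta,\qquad \lambda\|\Delta\|^2\le\dot\ell_i\,x_i^\top\Delta.\tag{5}$$
In particular $\|\Delta\|\le|\dot\ell_i|\|x_i\|/\lambda$, and the same bound holds for $\|N\|$.

From now on constants may depend on $\delta$. Outside an event of probability $\delta/3$, the quantities $\|X\|$, $|\dot\ell_i|$, $\|\Delta\|$, $\|N\|$ and $\|\beta'\|/\sqrt p$ are at most $C$.

**Step 1: an accurate Newton step forces $B$ to be small.** We first show that
$$\max_{j\ne i}|x_j^\top N|\to0.\tag{6}$$
Form $A$ from a deterministic pattern subspace, with deterministic numbers $d_j\in[0,C]$ in place of $\ddot\ell_j$. By (3), $|x_j^\top Ax_l|\le|x_j^\top A_{/l}x_l|$. For $j\ne l$, the variable $x_j^\top A_{/l}x_l$ is centered Gaussian given the rows other than $l$, with variance at most $C\|x_j\|^2/p$. Hence
$$\frac1n\sum_l\max_{j\ne l}|x_j^\top Ax_l|\to0.$$
Lemma D.1 makes this uniform over all pattern subspaces, and over all $(d_j)$ on a grid of mesh $1/n$. Rounding to the grid changes $A$ by $O_P(1/n)$ in operator norm, so the limit holds for the fitted $A$. Exchangeability and (3) give (6).

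By A1, $|\Delta^\top(\bar G-G_{/i})\Delta|\le C\sum_{j\ne i}|x_j^\top\Delta|^3\le C\max_{j\ne i}|x_j^\top\Delta|$. Combining this with (4), (5) and (6) yields
$$B\le C\|N-\Delta\|+o_P(1).\tag{7}$$

**Step 2: $B$ controls the inversions.** By (F1), $s'$ is the mean of a random signed permutation $s^\circ$ of $w$ that maximizes $\langle\cdot,\beta'\rangle$. Draw $s^\circ$ using only the data without observation $i$ and auxiliary randomness. Then $B^\circ=J(\hat\beta)-\langle s^\circ,\hat\beta\rangle$ is nonnegative, and its mean given the data is at most $B$. So $B^\circ\le3B/\delta$ outside an event of probability $\delta/3$.

Change coordinates by the signed permutation that makes $s^\circ=w$. This change is independent of $x_i$, and it gives $0\le\beta'_1\le\dots\le\beta_p'$. By A2, $w$ is the sum of $(\kappa(k-1)/p)_k$ and a nonnegative nondecreasing vector. The second summand contributes nonnegatively to $B^\circ$, by the rearrangement inequality. Therefore
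$$B^\circ\ge\frac\kappa p\sum_{j<k}\big(\max(|\hat\beta_j|,|\hat\beta_k|)-\hat\beta_k\big)\ge\frac\kappa p\operatorname{Inv}(\hat\beta),\qquad \operatorname{Inv}(v):=\sum_{j<k}(v_j-v_k)_+ .$$

**Step 3: a displacement correlated with $x_i$ creates many inversions.** Fix $\varepsilon\in(0,1/2]$. The constants below do not depend on $\varepsilon$. Let $m=\lceil\varepsilon^3\sqrt p\rceil$ and $T=\lfloor(1-\varepsilon^2)p/m\rfloor$. Split the first $Tm$ coordinates into consecutive blocks $I_1,\dots,I_T$ of size $m$, and put $S=I_1\cup\dots\cup I_{T-1}$.

Let $\xi$ be supported on $S$, with $\|\xi\|_\infty\le1$ and zero sum on every block. For any vector $v$ with block means $\bar v_b$,
$$\operatorname{Inv}(v)\ge\sum_{b<T}\ \sum_{j\in I_b,\,k\in I_{b+1}}\frac{1\pm\xi_j}2(v_j-v_k)=\pm\frac m2\langle\xi,v\rangle-\frac{m^2}2(\bar v_T-\bar v_1).$$
The first $Tm$ entries of $\beta'$ are at most $\|\beta'\|/(\varepsilon\sqrt p)\le C/\varepsilon$. The corresponding entries of $\hat\beta$ differ from them by at most $\|\Delta\|\le C$. Apply the inequality to $\hat\beta$, and to $\beta'$, which has no inversions. This gives
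$$|\langle\xi,\Delta\rangle|\le CpB/m+Cm/\varepsilon.\tag{8}$$

Let $\tilde x$ be $x_i$ with its entries clipped at $\pm1/(\varepsilon\sqrt p)$, and let $\Pi$ be the projection that averages within blocks. Choose $\xi=\frac12\varepsilon\sqrt p\,(I-\Pi)(\tilde x\mathbf 1_S)$, which has the required properties. Then
$$x_i-\frac{2\xi}{\varepsilon\sqrt p}=x_i\mathbf 1_{S^c}+\Pi(x_i\mathbf 1_S)+(I-\Pi)\big((x_i-\tilde x)\mathbf 1_S\big).$$
In the new coordinates $x_i$ is still centered Gaussian, with covariance at most $CI/p$. The three terms thus have expected squared norms at most $C(\varepsilon^2+2m/p)$, $CT/p$ and $\varepsilon^2p\,\mathbb E\|x_i\|_4^4\le C\varepsilon^2$. For large $n$, their sum has norm at most $C\varepsilon$ outside an event of probability $\delta/3$.

By (5), (8) and (7), outside the three exceptional events,
$$\|\Delta\|^2\le C|x_i^\top\Delta|\le C\varepsilon+C\varepsilon^{-4}B\le C_1\varepsilon+C_1\varepsilon^{-4}\|N-\Delta\|+o_P(1),$$
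where we may assume $C_1\ge1$. Taking $\varepsilon=t^2/(2C_1)$ proves Part 1. ∎

### B.2 Proof of Part 2

The vector $x_0$ is independent of the training data. So $\dot\ell_0=O_P(1)$, and Taylor's theorem gives
$$\mathcal I_i^{\rm True}=\dot\ell_0\,x_0^\top\Delta+O_P(1/n),\qquad \mathcal I_i^{\rm New}=\dot\ell_0\,x_0^\top N+O_P(1/n).\tag{9}$$
Suppose that $\mathcal I_i^{\rm True}$ is not $o_P(n^{-1/2})$. Then for some $t\in(0,1]$ we have $\mathbb P(|\dot\ell_0|\ge t,\ \|\Delta\|\ge t)\ge t$ along a subsequence.

Apply Part 1 with $\delta=t/4$. Since $\Sigma\succeq cI/p$, there is also $c'>0$ with
$$\mathbb P\big(\sqrt n\,|x_0^\top(N-\Delta)|<c'\|N-\Delta\|\big)\le t/4.$$
Along the subsequence, $\sqrt n\,|\mathcal I_i^{\rm New}-\mathcal I_i^{\rm True}|\ge cc't^{11}/2$ with probability at least $t/2-o(1)$. ∎

## C Proof of Theorem 2.2

Throughout, $G=X^\top X+\lambda I$ and $R=(X^\top X+\Lambda I)^{-1}$. The main step is to show that $\Delta_i=\dot\ell_iR_{/i}x_i+o_P(1)$. This is then compared with $N_i=\dot\ell_iA_{/i}x_i$.

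We use the Marchenko–Pastur law in the following form. Let $Y$ be $n\times k$ with i.i.d. $\mathcal N(0,1/n)$ entries, let $k/n\to t$, and let $l>0$. Then
$$\frac1n\operatorname{tr}(Y^\top Y+lI)^{-1}\to\frac1\alpha-1,\qquad\text{where }\alpha\in(0,1]\text{ solves }t\alpha=(1-\alpha)(\alpha+l).\tag{10}$$
Thus $\operatorname{tr}R/n\to\chi$. Differentiating in $l$ gives $\operatorname{tr}R^2/n\to\chi_2$.

### C.1 Comparison with ridge regression

**Lemma C.1.** We have $\sigma^2+\|\hat\beta-\beta^*\|^2/n\to v_0$, $\ \|y-X\hat\beta\|^2/n\to a^2v_0$, and $\|\hat\beta\|^2/p\to\nu^2/(a+\Lambda)^2$.

*Proof.* Let $\beta^R=RX^\top y$. Concentration of quadratic forms in $(\beta^*,e)$ gives
$$\begin{aligned}
\|\beta^R-\beta^*\|^2/n&\to\Lambda^2\omega^2\chi_2+\sigma^2(\chi-\Lambda\chi_2),\\
\|y-X\beta^R\|^2/n&\to\Lambda^2\omega^2(\chi-\Lambda\chi_2)+\sigma^2(1-\gamma^{-1}+\Lambda^2\chi_2),\\
\|\beta^R\|^2/n&\to\omega^2(\gamma^{-1}-2\Lambda\chi+\Lambda^2\chi_2)+\sigma^2(\chi-\Lambda\chi_2).
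\end{aligned}$$
These are the claimed limits with $\beta^R$ in place of $\hat\beta$, by the identities
$$\gamma^{-1}=(a+\Lambda)\chi,\quad \chi-\Lambda\chi_2=a^2\chi_2,\quad 1-\gamma^{-1}+\Lambda^2\chi_2=a^2+a^4\chi_2,\quad \chi_2=\frac{\chi(1+a^2\chi_2)}{a+\Lambda}.$$

The vector $(a+\Lambda)\beta^R$ is spherically symmetric, with squared norm $(\nu^2+o_P(1))p$. It is therefore within $o_P(\sqrt p)$ of a signed permutation $\tilde q$ of $q$. Put $\tilde\beta=\tilde q/(a+\Lambda)$. By (2) and (F1), $\mu\tilde\beta=(1-\theta)\tilde q\in\partial J(\tilde\beta)$. So $R^{-1}(\tilde\beta-\beta^R)=o_P(\sqrt p)$ is a subgradient of $L_n$ at $\tilde\beta$. Strong convexity gives $\hat\beta-\tilde\beta=o_P(\sqrt p)$, and hence $\hat\beta-\beta^R=o_P(\sqrt p)$. ∎

### C.2 A local law

Let $s=X^\top(y-X\hat\beta)-\lambda\hat\beta\in\partial J(\hat\beta)$, and put $\hat z=(a+\lambda)\hat\beta+s$. Since $\partial J$ is invariant under positive scaling, $\eta(\hat z)=(a+\lambda)\hat\beta$. Write $k(z)=\dim\mathcal U(\eta(z))$.

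Let $\Gamma$ be the distribution function of $|\mathcal N(0,\nu^2)|$. Split $[0,\infty)$ into $K=\lceil p^{3/4}\rceil$ intervals of $\Gamma$-mass $1/K$, called cells. Let $p_c(z)$ be the fraction of the $|z_j|$ in cell $c$, and define
$$\operatorname{disc}(z)=\sum_c|p_c(z)-1/K|.$$

**Lemma C.2.** We have $k(\hat z)/p\to\theta$, $\operatorname{disc}(\hat z)\to0$ and $\|\hat z\|^2/p\to\nu^2$. The same holds for the fit without observation $i$.

*Proof.* Put $\beta(z)=\eta(z)/(a+\lambda)$ and
$$F(z)=X^\top(y-X\beta(z))+a\beta(z)-z.$$
The equation $F(z)=\zeta$ is the optimality condition for minimizing $L_n+\langle\zeta,\cdot\rangle$. Hence $F$ is a piecewise affine homeomorphism, and $F(\hat z)=0$. By (F3), for almost every $z$,
$$|\det DF(z)|=\det\big(V^\top GV/(a+\lambda)\big),$$
where $V$ is an orthonormal basis matrix of $\mathcal U(\eta(z))$.

*The determinant.* Let $a_t$ be the solution $\alpha$ of (10) with $l=\lambda$, and let
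$$\Psi(t)=\int_0^t\log\frac{\lambda+a_u}{\lambda+a}\,du.$$
Fix a deterministic $V$ with $k$ columns. Let $Y$ consist of the first $\lfloor un\rfloor$ columns of $XV$, and let $\xi$ be the next column. The corresponding Schur complement in $V^\top GV$ is $\lambda+\lambda\xi^\top(YY^\top+\lambda I)^{-1}\xi$. By (10) it converges to $\lambda+a_u$. Summing logarithms gives
$$\frac1n\log\det\big(V^\top GV/(a+\lambda)\big)-\Psi(k/n)\to0.\tag{11}$$
By Lemma D.1, this holds uniformly over pattern subspaces.

The function $a_t$ is strictly decreasing, and equals $a$ at $t_*=\theta/\gamma$. So $\Psi$ is strictly concave, with maximum
$$\Psi(t_*)=\int_0^{t_*}\!\!\int_a^{a_u}\frac{dx}{\lambda+x}\,du=\int_a^1\frac{1-x}{x}\,dx=a-1-\log a.$$

*The density of $F(z)$.* Fix $z$ and $\beta^*$, and put
$$u=\beta^*-\beta(z),\qquad r=y-X\beta(z),\qquad v=\sigma^2+\|u\|^2/n,\qquad t=\|r\|^2/(nv).$$
Let $E(z)$ be the event that $|v-v_0|<\varepsilon_n$ and $|tv-a^2v_0|<\varepsilon_n$. Let $E_0$ be the event that the error in (11) is below $\varepsilon_n$ for every pattern subspace. By Lemma C.1, we can choose $\varepsilon_n\to0$ so that $E=E_0\cap E(\hat z)$ has probability tending to one.

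For fixed $z$ and $\beta^*$, the variable $nt$ is chi-squared with $n$ degrees of freedom. On $E(z)$ we have $t=a^2+o(1)$, so Chernoff's bound gives
$$\mathbb P(E(z)\mid\beta^*)\le\exp\big(-\tfrac n2(a^2-1-2\log a)+o(n)\big).$$
Given $r$, the vector $g=X^\top r$ is Gaussian, with mean $tu$ and covariance $tv\,(I-uu^\top/(nv))$. Its density is
$$\frac{\sqrt v}{\sigma}\,(2\pi tv)^{-p/2}\exp\Big(-\frac{Q}{2tv}\Big),\qquad Q=\|g-tu\|^2+\frac{\langle u,g-tu\rangle^2}{n\sigma^2}.$$
Completing the square in $\langle u,g-tu\rangle$ shows that $Q\ge\|g-au\|^2-(a-t)^2nv$. Moreover,
$$\tfrac12(1-a)^2-\tfrac12(a^2-1-2\log a)=-\Psi(t_*).$$
Consequently the law of $g-au$, restricted to $E(z)$, is at most $e^{-n\Psi(t_*)+o(n)}$ times $\mathcal N(0,(a^2v_0+\varepsilon_n)I)$. The bound is uniform in $z$ and $\beta^*$.

*Change of variables.* Let $\varphi_b$ be the density of $\mathcal N(0,bI)$. Let $z_b=F^{-1}(\sqrt b\,\zeta)$, where $\zeta$ is an independent standard Gaussian vector. Given the data, $z_b$ has density $|\det DF(z)|\varphi_b(F(z))$.

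Now $F(z)=(g-au)+a\beta^*-z$. Put $\nu_n^2=\nu^2+\varepsilon_n$. Applying the two bounds above and averaging over $\beta^*$ gives, for open $O$,
$$\mathbb P\big(z_b\in O,\ E_0\cap E(z_b)\big)\le e^{o(n)}\int_Oe^{n[\Psi(k(z)/n)-\Psi(t_*)]}\varphi_{\nu_n^2+b}(z)\,dz .$$
Let $b\to0$ with $n$ fixed. Then $z_b\to\hat z$, and the conditions defining $E(z)$ are open. Fatou's lemma gives
$$\mathbb P(\hat z\in O,\ E)\le e^{o(n)}\int_Oe^{n[\Psi(k(z)/n)-\Psi(t_*)]}\varphi_{\nu_n^2}(z)\,dz.\tag{12}$$
By outer regularity, (12) holds for every Borel set $O$.

*Conclusion.* For fixed $\varepsilon>0$, the integral in (12) is exponentially small in $n$ on each of the following sets.

- On $\{|k(z)/p-\theta|>\varepsilon\}$, use the strict concavity of $\Psi$.
- On $\{|\|z\|^2/p-\nu^2|>\varepsilon\}$, use chi-squared concentration.
- On $\{\operatorname{disc}(z)>\varepsilon\}$, note that the cell probabilities under $\mathcal N(0,\nu_n^2)$ are within $o(1)$ of uniform in $\ell_1$. Hoeffding's inequality and a union bound over sets of cells give the bound $2^Ke^{-p\varepsilon^2/8}$.

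This proves the three limits. With $n-1$ observations, all limits and exponents here and in Lemma C.1 are unchanged. ∎

### C.3 The proximal map at the leave-one-out scale

By (F3), the derivative of $\eta$ is a projection. On random perturbations of norm about one, however, $\eta$ acts as multiplication by $\theta$.

**Lemma C.3.** Let $z\in\mathbb R^p$ be deterministic, with $\operatorname{disc}(z)\to0$ and $\|z\|^2/p\to\nu^2$. Let $h\sim\mathcal N(0,S)$, where $\|S\|\le C/p$ and $\max_j|pS_{jj}-\varsigma^2|\to0$ for some $\varsigma>0$. Then
$$\eta(z+h)=\eta(z)+\theta h+o_P(1).$$

*Proof.* By (F2) we may assume $0\le z_1\le\dots\le z_p$. Write $D=\operatorname{disc}(z)$ and $b=\eta(z)$, and let $\epsilon_k=\Gamma(z_k)-k/(p+1)$. Then $\max_k|\epsilon_k|\le D+O(1/K)\to0$. The empirical laws of $z$ and $q$ thus both converge to $\Gamma$, together with their second moments. Hence $\|z-q\|=o(\sqrt p)$.

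*Step 1: regular spacings.* Call a cell regular if the average of $|Kp_c(z)-1|$ is at most $\sqrt D$ over every run of consecutive cells containing it. By the discrete Hardy–Littlewood maximal inequality, at most $CK\sqrt D$ cells are irregular. They contain at most $(C\sqrt D+D)p=o(p)$ coordinates.

Suppose $z_j$ lies in a regular cell, and the run from that cell to the cell of $z_l$ has $r$ cells. Then $|l-j|/p$ and $|\Gamma(z_l)-\Gamma(z_j)|$ both equal $r/K+O((1+r\sqrt D)/K)$. Since $1/K=o(p^{-1/2})$, it follows that
$$|\epsilon_l-\epsilon_j|\le o(1)\big(|l-j|/p+p^{-1/2}\big),$$
uniformly in such $j$ and all $l$.

Fix $\delta\in(0,1/2)$. Let $\mathcal G$ be the set of $j\in[\delta p,(1-\delta)p]$ such that $z_j$ lies in a regular cell. We have
$$z_k-q_k=\Gamma^{-1}\big(\tfrac k{p+1}+\epsilon_k\big)-\Gamma^{-1}\big(\tfrac k{p+1}\big).$$
The function $\Gamma^{-1}$ is smooth on compact subsets of $(0,1)$, and $|q_l-q_j|\ge c|l-j|/p$. Therefore, uniformly over $j\in\mathcal G$ and $|l-j|\le\delta p/2$,
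$$|(z_l-z_j)-(q_l-q_j)|\le o(1)\big(|q_l-q_j|+p^{-1/2}\big).\tag{13}$$

*Step 2: ties are short.* By (2) and (F1), $\eta(q)=\theta q$. So $\|b-\theta q\|^2=o(p)$. A run of $m$ equal entries of $b$ contributes at least $c(m^3-m)/p^2$ to this squared norm. Hence all runs have length $o(p)$. In particular $b_j>0$ on $\mathcal G$, for large $p$.

Let $[k,l]$ be the maximal run containing $j\in\mathcal G$. By (F1), applied to the subgradient $z-b$,
$$z_l-z_k\le w_l-w_k=(1-\theta)(q_l-q_k).$$
Apply (13) on both sides of $j$. Since $\theta>0$, this forces $q_l-q_k=o(p^{-1/2})$. Then (F1) gives $z_j-b_j=w_j+o(p^{-1/2})$, uniformly on $\mathcal G$.

Fix $L$, and let $j,l\in\mathcal G$ satisfy $|z_l-z_j|\le L/\sqrt p$. Then $|l-j|=o(p)$, because $\max_k|\epsilon_k|\to0$. So (13) applies, and uniformly over such pairs
$$b_l-b_j=\theta(z_l-z_j)+o(p^{-1/2}).\tag{14}$$

*Step 3: $z+h$ is almost a permutation of $z$.* Let $\pi(j)$ be the rank of $z_j+h_j$, and put $d_j=z_j+h_j-z_{\pi(j)}$. Monotone matching minimizes convex costs, so $\|d\|_4^4\le\|h\|_4^4=O_P(1/p)$. Also
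$$\|d\|_1=\int|M(t)|\,dt,\qquad M(t)=\sum_j\big(\mathbf 1\{z_j+h_j\le t\}-\mathbf 1\{z_j\le t\}\big).$$
We show that $\mathbb E\|d\|_1=o(\sqrt p)$.

First consider the mean of $M$. Let $f_\alpha(x)=\Phi(x/\alpha)-\mathbf 1\{x\ge0\}$, so that $\mathbb EM(t)=\sum_jf_{\sqrt{S_{jj}}}(t-z_j)$. The function $f_\alpha$ has integral zero and total variation $2$. It satisfies $\|f_\alpha\|_{L^1}\le\alpha$ and $\|f_\alpha-f_{\alpha'}\|_{L^1}\le|\alpha-\alpha'|$. Take $\alpha=\varsigma/\sqrt p$, and make three replacements, measuring their costs in $L^1$.

- Replace every $\sqrt{S_{jj}}$ by $\alpha$. This costs $o(\sqrt p)$.
- Adjust the mass of $\sum_j\delta_{z_j}$ in each cell to $p/K$. This costs at most $pD\alpha=o(\sqrt p)$.
- Spread the mass within each cell according to $\Gamma$. This costs at most $(2p/K)(\Gamma^{-1}(1-1/K)+\alpha)=o(\sqrt p)$.

What remains is $p\,f_\alpha*\Gamma'$. Since $\Gamma'$ has bounded variation on $\mathbb R$, its $L^1$ norm is at most $Cp\int|xf_\alpha(x)|\,dx=O(1)$. Thus $\int|\mathbb EM|=o(\sqrt p)$.

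Next, Lemma D.2 gives $\int\operatorname{Var}M(t)\,dt\le C\sum_j\mathbb E|h_j|\le C\sqrt p$. For fixed $T>2$, it follows that $\mathbb E\int_{-T}^T|M-\mathbb EM|\le C\sqrt T\,p^{1/4}$. Finally,
$$\mathbb E\int_{|t|>T}|M|\le\sum_j\mathbb E\Big[|h_j|\big(\mathbf 1\{z_j>T-1\}+\mathbf 1\{|h_j|>1\}\big)\Big]\le\frac{C\sqrt p}{(T-1)^2}+o(1).$$
Letting $p\to\infty$ and then $T\to\infty$ proves the claim. Hölder's inequality now gives
$$\|d\|^2\le\|d\|_1^{2/3}\|d\|_4^{4/3}=o_P(1).$$

*Step 4: conclusion.* By (F2) and Step 3, $\eta(z+h)=(b_{\pi(j)})_j+o_P(1)$. Put $u_j=z_{\pi(j)}-z_j=h_j-d_j$. Then $u=h+o_P(1)$ and $\|u\|_4^4=O_P(1/p)$. It remains to show that
$$\sum_j(b_{\pi(j)}-b_j-\theta u_j)^2\to0 .$$
By (14), the terms with $j,\pi(j)\in\mathcal G$ and $|u_j|\le L/\sqrt p$ sum to $o(1)$. There are at most $4\delta p+o(p)+p^2\|u\|_4^4/L^4$ other terms, and by (F2) each is at most $u_j^2$. By Cauchy–Schwarz, their sum is at most $(\delta+L^{-4}+o(1))^{1/2}$ times an $O_P(1)$ variable that does not depend on $\delta$ or $L$. Let $\delta\to0$ and $L\to\infty$. ∎

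### C.4 The true displacement

**Lemma C.4.** Both $|\dot\ell_i|$ and $1/|\dot\ell_i|$ are $O_P(1)$, and $\Delta_i=\dot\ell_iR_{/i}x_i+o_P(1)$.

*Proof.* Let $\beta_\psi$ minimize $L_{n,/i}(\beta)+\psi x_i^\top\beta$. Then $\beta_0=\hat\beta_{/i}$ and $\beta_{\dot\ell_i}=\hat\beta$. The map $\psi\mapsto\beta_\psi$ is $(\|x_i\|/\lambda)$-Lipschitz, and $x_i^\top\beta_\psi$ is nonincreasing in $\psi$. Hence $x_i^\top\hat\beta_{/i}-y_i$ equals $\dot\ell_i$ times a factor in $[1,1+\|x_i\|^2/\lambda]$. Given $\beta^*$ and the other observations, this residual is centered Gaussian, with variance tending to $v_0>0$. This proves the first claim.

Fix $\psi\neq0$. Let $z'=(a+\lambda)\beta_0+s'$ be the analogue of $\hat z$ without observation $i$. Put $u=-\psi R_{/i}x_i$ and $h=(a+\Lambda)u$.

Given the other observations, $h$ is Gaussian with covariance $\psi^2(a+\Lambda)^2R_{/i}^2/n$. The law of $R_{/i}$ is rotation invariant. Concentration on the sphere and a union bound therefore give
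$$\max_j\big|(R_{/i}^2)_{jj}-\operatorname{tr}(R_{/i}^2)/p\big|\to0.\tag{15}$$
By this and Lemma C.2, the hypotheses of Lemma C.3 hold in probability. Applying that lemma conditionally, along almost surely convergent subsequences, we obtain
$$\tilde\beta:=\frac{\eta(z'+h)}{a+\lambda}=\beta_0+u+o_P(1),\qquad \tilde s:=z'+h-\eta(z'+h)=s'+\mu u+o_P(1).$$
Since $\tilde s\in\partial J(\tilde\beta)$, the objective defining $\beta_\psi$ has at $\tilde\beta$ the subgradient
$$G_{/i}(\tilde\beta-\beta_0)+\tilde s-s'+\psi x_i=(G_{/i}+\mu I)u+\psi x_i+o_P(1)=o_P(1).$$
Strong convexity gives $\beta_\psi=\beta_0-\psi R_{/i}x_i+o_P(1)$. The error is Lipschitz in $\psi$ with constant $O_P(1)$, so this holds uniformly on compact sets. Substitute $\psi=\dot\ell_i$. ∎

### C.5 Comparing the two directions

Put $\mathbf t_i=R_{/i}x_i$, $\mathbf n_i=A_{/i}x_i$ and $P=UU^\top$.

**Lemma C.5.** We have $H_{ii}\to1-a$ and $x_i^\top Rx_i\to1-a$, and
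$$\|\mathbf t_i\|^2\to\chi_2,\qquad\langle\mathbf t_i,\mathbf n_i\rangle\to\chi_2,\qquad\|\mathbf n_i\|^2\to\chi_2/\rho^2,\qquad\|P\mathbf t_i\|^2\to\theta\chi_2.$$
For $i\ne j$, all inner products between $\{\mathbf t_i,\mathbf n_i\}$ and $\{\mathbf t_j,\mathbf n_j\}$ tend to zero.

*Proof.* First form $A$ and $P$ from a deterministic subspace of dimension $(\theta+o(1))p$. Then $\operatorname{tr}A/n\to\chi$ by (10), because $a_{\theta/\gamma}=a$.

Let $M_1,M_2\in\{A,R\}$ and $Q\in\{I,P\}$. Remove row $j$ using the Sherman–Morrison formula, which changes the traces below by $O(1)$. Since $1/(1+\chi)=a$, concentration of Gaussian quadratic forms gives
$$x_j^\top M_1x_j\to1-a,\qquad x_j^\top M_1QM_2x_j=\frac{a^2}n\operatorname{tr}(M_1QM_2)+o_P(1).\tag{16}$$
The errors are exchangeable in $j$, and bounded when $\|X\|\le C$. So their average absolute values also vanish.

Take traces in the identities $A=AGA$ and $A=A(G+\mu I)R$, and use (16):
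$$\operatorname{tr}A=(a^2+\lambda)\operatorname{tr}A^2+o_P(n),\qquad\operatorname{tr}A=(a^2+\Lambda)\operatorname{tr}(AR)+o_P(n).$$
The argument for (15), in a basis adapted to $P$, gives $\operatorname{tr}(RPR)=\theta\operatorname{tr}R^2+o_P(n)$. We conclude that $n^{-1}\sum_j|x_j^\top Mx_j-c_M|\to0$ for the following pairs.

| $M$ | $A$ or $R$ | $R^2$ or $AR$ | $A^2$ | $RPR$ |
|---|---|---|---|---|
| $c_M$ | $1-a$ | $a^2\chi_2$ | $a^2\chi_2/\rho^2$ | $a^2\theta\chi_2$ |

For any $\varepsilon_n\to0$, Lemma D.1 makes these limits uniform over pattern subspaces whose dimension is within $\varepsilon_np$ of $\theta p$. By Lemma C.2, they hold for $\mathcal U(\hat\beta)$. Exchangeability gives $x_i^\top Mx_i\to c_M$. Now (3), and its analogue for $R$, give the displayed limits.

Finally, each matrix $XMX^\top$ has squared Frobenius norm $O_P(n)$. By exchangeability, any fixed off-diagonal entry tends to zero. This proves the last assertion. ∎

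### C.6 Proof of Parts 1–5

Given the training data and $\beta^*$, the residual $\dot\ell_0$ is centered Gaussian, with variance tending to $v_0$. So $|\dot\ell_0|$ and its reciprocal are $O_P(1)$. The expansion (9) and Lemma C.4 give
$$\sqrt n\,\mathcal I_i^{\rm True}=\dot\ell_0\dot\ell_i\sqrt n\,x_0^\top\mathbf t_i+o_P(1),\qquad\sqrt n\,\mathcal I_i^{\rm New}=\dot\ell_0\dot\ell_i\sqrt n\,x_0^\top\mathbf n_i+o_P(1).\tag{17}$$

*Part 1.* Given the training data, $\sqrt n\,(x_0^\top\mathbf t_i,\ x_0^\top(\mathbf n_i-\mathbf t_i))$ is centered Gaussian. By Lemma C.5, its covariance tends to $\chi_2\operatorname{diag}(1,\rho^{-2}-1)$, and $\rho^{-2}-1=\mu/(a^2+\lambda)$. Together with (17), this gives the size of $\mathcal I_i^{\rm True}$ and the Cauchy limit. The limit is negative with probability $\arctan\big(\sqrt{\rho^{-2}-1}\big)/\pi=\arccos(\rho)/\pi$.

*Part 2.* Kendall's statistic is the average over pairs $j\ne l$ of
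$$\operatorname{sgn}(\mathcal I_j^{\rm True}-\mathcal I_l^{\rm True})\operatorname{sgn}(\mathcal I_j^{\rm New}-\mathcal I_l^{\rm New}).$$
Consider the conditionally Gaussian pair
$$\frac{\sqrt n}{(\dot\ell_j^2+\dot\ell_l^2)^{1/2}}\Big(x_0^\top(\dot\ell_j\mathbf t_j-\dot\ell_l\mathbf t_l),\ x_0^\top(\dot\ell_j\mathbf n_j-\dot\ell_l\mathbf n_l)\Big).$$
By Lemma C.5, it converges in distribution to a bivariate normal with correlation $\rho$, and disjoint pairs of indices have independent limits. By (17), the product of its two signs equals the summand above with probability tending to one, since the sign of $\dot\ell_0$ cancels.

Sheppard's formula and exchangeability give $\mathbb E\tau\to\frac2\pi\arcsin\rho$ and $\operatorname{Var}\tau\to0$. The same argument applies to $\mathcal I^{\rm IF}_i=a\,\mathcal I_i^{\rm New}+o_P(n^{-1/2})$.

*Part 3.* Since $\hat\beta\in\mathcal U(\hat\beta)$, the distance equals $\|(I-P)\Delta_i\|$. Apply Lemmas C.4 and C.5.

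*Part 4.* By Lemma C.5 and (3), both $x_i^\top\mathbf n_i$ and $x_i^\top\mathbf t_i$ tend to $\chi$. Apply Lemma C.4.

*Part 5.* We have $\|w\|/\sqrt p\to(1-\theta)\nu=\mu\nu/(a+\Lambda)$, so Lemma C.1 gives $\hat\mu\to\mu$. The modified step is $\dot\ell_i(G_{/i}+\hat\mu I)^{-1}x_i$, which equals $\Delta_i+o_P(1)$ by Lemma C.4. Hence $\tilde{\mathcal I}_i-\mathcal I_i^{\rm True}=o_P(n^{-1/2})$, and the ratio tends to one. The argument of Part 2 also gives $\tau\to1$ for $\tilde{\mathcal I}$. ∎

## D Auxiliary Lemmata

Let $X$ have i.i.d. $\mathcal N(0,\Sigma)$ rows with $\|\Sigma\|\le C/p$. Fix $C_0$ such that $\Omega=\{\|X\|\le C_0\}$ has probability tending to one.

**Lemma D.1.** Let $\{f_\alpha\}$ be a family of $e^{O(n\log n)}$ functions from $\Omega$ to $[0,C]$, each $(C/\sqrt n)$-Lipschitz in the Frobenius norm. Suppose that $f_{\alpha_n}(X)\to0$ for every deterministic sequence $\alpha_n$. Then $\max_\alpha f_\alpha(X)\to0$.

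*Proof.* Extend $f_\alpha$ by composing it with the Frobenius projection onto the convex set $\Omega$. The hypothesis gives $\max_\alpha\mathbb Ef_\alpha\to0$. As a function of the underlying standard Gaussian matrix, $f_\alpha$ is $(C/n)$-Lipschitz. Hence $\mathbb P(f_\alpha>\mathbb Ef_\alpha+\varepsilon)\le e^{-c\varepsilon^2n^2}$, and a union bound finishes the proof. ∎

The hypotheses hold in each application above. There are at most $(2p+1)^p$ pattern subspaces, and at most $(Cn)^n$ grid points $(d_j)$. For a fixed subspace and fixed $(d_j)$, we have $\|A\|\le1/\lambda$ and
$$A(X)-A(X')=A(X)\big(G(X')-G(X)\big)A(X').$$
A similar identity holds for $R$. So every matrix $XMX^\top$ that we used is bounded in operator norm on $\Omega$, and $C$-Lipschitz there in the Frobenius norm. An average over its rows of 1-Lipschitz functions of a row is then $(C/\sqrt n)$-Lipschitz. The normalized log determinant in (11) has gradient $2XA/n$, whose Frobenius norm is at most $C/\sqrt n$.

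**Lemma D.2.** Let $(\xi_j)$ be jointly Gaussian standard variables with correlation matrix $\Xi$. For square-integrable functions $f_j$,
$$\operatorname{Var}\sum_jf_j(\xi_j)\le\|\Xi\|\sum_j\operatorname{Var}f_j(\xi_j).$$

*Proof.* Let $c_{jm}$ be the coefficients of $f_j$ in the orthonormal Hermite basis. The left side equals $\sum_{m\ge1}\sum_{j,l}c_{jm}c_{lm}(\Xi_{jl})^m$. By Schur's inequality, every entrywise power of a correlation matrix $\Xi$ has operator norm at most $\|\Xi\|$. ∎
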